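# The Price of Deciding Online in Private False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAPRIKA algorithm controls the false discovery rate (FDR) of a stream of hypotheses under differential privacy. It shifts its rejection threshold by an amount linear in the number $c$ of discoveries, even when every null $p$-value is far from every non-null one. Offline, such streams can be handled with a separation that does not depend on $c$.

We show that online the dependence on $c$ can be made logarithmic and no smaller. For $p$-values of multiplicative sensitivity $\eta$, the separation needed on the log scale is $\Theta(\frac{\eta}{\varepsilon}\log\frac c\delta)$ online and $\Theta(\frac{\eta}{\varepsilon}\log\frac 1\delta)$ offline. Above a constant multiple of this quantity, all non-nulls can be found. Below a smaller multiple, every private procedure that takes $p$-values as input is asymptotically no more powerful than one that ignores the data. The main tool is an inequality showing that a private online algorithm, inspected at one random time among $K$, cannot reliably react to a drift of order $\varepsilon^{-1}\log K$ sensitivities. This remains true when $\delta$ is a small constant.

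## 1 Introduction

An analyst who tests hypotheses one after another on sensitive data faces three requirements. Few of her discoveries should be false, her decisions should reveal little about any participant, and each decision is due before the next test is run. Zhang, Kamath and Cummings [ZKC20] introduced this problem and proposed PAPRIKA, which combines alpha-investing with the sparse vector technique. With $k$ hypotheses, at most $c$ rejections and multiplicative sensitivity $\eta$, it lowers the threshold for $\log p_t$ by a shift of order at least $\frac{c\eta}{\varepsilon}\log\frac k\delta$. Signals of any fixed strength are therefore lost once the stream is long enough.

The authors attribute their bound on the number of hypotheses to the accuracy guarantee of sparse vector. There are two reasons to suspect that a different technique could avoid any such bound. First, sparse vector makes *every* answer accurate, whereas FDR and power are averages that tolerate a constant fraction of errors. Second, when signals are strong, as in the experiments of [ZKC20], no individual affects any decision. An offline procedure can verify this privately and then release any number of discoveries.

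We show that the bound cannot be avoided, and that the obstacle is the obligation to decide online.

**Related Work.** Private FDR control began with Dwork, Su and Zhang [DSZ18], who introduced multiplicative sensitivity. Later offline procedures include [XC23, KGX26]. Steinke and Ullman [SU17] proved lower bounds for private selection and multiple testing. These hold offline, so they cannot apply to the separated streams that propose-test-release [DL09] solves. The recent lower bound for threshold testing in [CHU26] stops growing once the stream is longer than about $1/\delta$.

Bun, Steinke and Ullman [BSU17] separated online from offline query release. The closest result to ours is due to Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS24]. They show that an online algorithm that must halt when a count crosses a threshold has error $\Omega(\log K)$ over $K$ steps. Their argument tracks the probability of halting, and it requires the whole run to be correct with probability $0.99$. It also needs $\delta=O(1/\log K)$, which is necessary under their weaker, event-level notion of privacy. Related bounds for online learning force polylogarithmically many mistakes [CLNSS24, San26]. An FDR procedure may pause, resume, and miss most of the signals, so these results do not limit its power.

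Our upper bound is a small modification of the online stability tests of [BSU17, BTT18], using the noiseless candidacy check of [ZKC20]. Our lower bound borrows second-moment arguments over random time scales from selective prediction [Dru13, QV19]. It also uses a correlation statistic as in fingerprinting [BUV14] and the iteration of John and Nirenberg [JN61].

**Our Results.** We determine how far apart null and non-null log $p$-values must be for a private procedure to tell them apart. Suppose that $c$ of the $k$ hypotheses are non-null in expectation, and that $\delta\to0$ with $e^{-\sqrt c}\le\delta\le\varepsilon^2$.

| Decisions are made | Necessary and sufficient separation |
|---|---|
| offline | $\Theta\big(\frac\eta\varepsilon\log\frac1\delta\big)$ |
| in $B$ equal batches | $\Theta\big(\frac\eta\varepsilon\log\frac{\min\{B,c\}}\delta\big)$ |
| online | $\Theta\big(\frac\eta\varepsilon\log\frac c\delta\big)$ |

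The main contribution is the lower bound, Theorem 1. It holds in every i.i.d. two-groups model, with a known horizon and non-adaptive hypotheses, and it rules out every constant advantage over guessing. To our knowledge it gives the first separation between online and offline private FDR control. Theorem 2 is the matching upper bound. Section 4 applies both to concrete tests, including the Bernoulli experiment of [ZKC20]. Proofs are in the appendices.

The lower bound concerns procedures that, like PAPRIKA, see the data only through the $p$-values. The online and offline rates differ when $\log c\gg\log(1/\delta)$. Our constants are not optimized, and the separation is asymptotic.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and logarithms are natural.

### 2.1 Background on Differential Privacy

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+\delta$ for every event $\mathcal E$, and the same holds with $P$ and $P'$ exchanged. An algorithm is differentially private if its output laws on neighboring databases are close [DMNS06]. We use three standard facts.

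* *Group privacy.* The ends of a chain of $g$ close pairs are $(g\varepsilon,(e^{g\varepsilon}-1)\delta/\varepsilon)$-close.
* *AboveThreshold* [DR14, Theorem 3.23]. Add $Z_0\sim\mathrm{Lap}(2/\varepsilon)$ to a threshold, and add independent $\mathrm{Lap}(4/\varepsilon)$ noise to each of a sequence of queries of sensitivity one. The index of the first noisy query to cross the noisy threshold is $(\varepsilon,0)$-private.
* *Laplace tails* [ZKC20, Lemma 2]. For $Z\sim\mathrm{Lap}(4/\varepsilon)$ independent of $Z_0$, and $u\ge0$,
$$\Pr(Z-Z_0\ge u)=\Pr(Z-Z_0\le -u)\le\tfrac23e^{-\varepsilon u/4}.\tag{1}$$

Two $p$-values are *adjacent* if changing one record can turn one into the other. We consider two cases. In each there is a *score* $x(p)$ that changes by at most one between adjacent values.

* *Multiplicative sensitivity $(\eta,\mu)$* [DSZ18]. Here $p,p'$ are adjacent if both are at most $\mu$, or if $|\log p-\log p'|\le\eta$. The score is $x(p)=\eta^{-1}\log(1/\max\{p,\mu\})$.
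* *Binomial tests.* Here $p=\Pr(\mathrm{Bin}(n,1/2)\ge x)$, where the score $x$ is the sum of one binary feature over $n$ records. Two values are adjacent if their sums differ by at most one.

**Definition 1.** A procedure that maps $p_1,\dots,p_k$ to decisions is *$(\varepsilon,\delta)$-private* if its output laws are $(\varepsilon,\delta)$-close on any two streams that are adjacent in every coordinate.

In the first case this is privacy for all $p$-value functions of the given sensitivity, which is the guarantee sought in [ZKC20]. Indeed, any two adjacent streams are realized by functions that switch between them according to the first record. In the second case it is ordinary privacy for $n\times k$ binary databases, because any two vectors of column sums at $\ell_\infty$ distance one come from neighboring databases.

### 2.2 Background on Online False Discovery Rate Control

Let $R_t=1$ if hypothesis $t$ is rejected, and let $H_t=1$ if it is non-null. The FDR is the expectation of $\sum_tR_t(1-H_t)/\max\{1,\sum_tR_t\}$. A procedure has *batch size* $b\le k$ if it reads $b$ $p$-values at a time and decides on them before reading more. Online procedures have $b=1$ and offline procedures have $b=k$.

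In the *two-groups model* the pairs $(H_t,p_t)$ are i.i.d., with $\Pr(H_t=1)=\pi_1\le1/2$ and $p_t\sim Q_{H_t}$. We write
$$c=\pi_1k,\qquad m=\min\{c,\;k/b\},$$
and assume $c\ge1$. Thus $m=c$ online and $m=1$ offline. The *power* and the *advantage* of a procedure are
$$\mathrm{Power}=\frac{\mathbb E\sum_tR_tH_t}{\pi_1k},\qquad \mathrm{Adv}=\mathrm{Power}-\frac{\mathbb E\sum_tR_t(1-H_t)}{(1-\pi_1)k}.$$
The expected number of false discoveries is at most $k\cdot\mathrm{FDR}$. Hence $\mathrm{FDR}\le\alpha$ implies
$$\mathrm{Power}\le\frac{\alpha}{1-\pi_1}+\mathrm{Adv}.\tag{2}$$
For $\alpha\le1/2$ the first term is attained without any data, by rejecting everything with probability $\alpha/(1-\pi_1)$ and nothing otherwise.

**Definition 2.** The laws $Q_0,Q_1$ are *within distance $M$* if there is a random sequence $P^{(0)},\dots,P^{(M)}$ with $P^{(0)}\sim Q_1$, $P^{(M)}\sim Q_0$, and consecutive terms adjacent.

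Under multiplicative sensitivity any two laws are within distance $\lceil\eta^{-1}\log(1/\mu)\rceil+1$. For binomial tests any two laws are within distance $n$.

## 3 Limits of private online false discovery rate control

We first state the lower bound and the lemma behind it, and then give the matching algorithm.

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $Q_0,Q_1$ be within distance $M$, and consider any $(\varepsilon,\delta)$-private procedure with batch size $b$.*

*(a) If $M\le\frac\kappa\varepsilon\log m$, then $\mathrm{Adv}\le O\big((\delta/\varepsilon)^{1/3}+m^{-\kappa}\big)$, with an absolute implied constant.*

*(b) For every $M$, we have $\mathrm{Adv}\le2c^{-1/4}+e^{\varepsilon M}\big(e^{-\sqrt c/5}+\delta/\varepsilon\big)$.*

*(c) Consequently, if $e^{-\sqrt c}\le\delta\le\varepsilon^2$ and $M\le\frac{\kappa}{2\varepsilon}\log\frac m\delta$, then $\mathrm{Adv}\le O(\delta^\kappa+c^{-1/4})$.*

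Part (b) is a routine use of group privacy. The substance is part (a), in which $\delta$ need not shrink as the stream grows. Some term in $\delta$ is necessary, since a procedure may abandon privacy with probability $\delta$.

To prove (a), we let the non-null $p$-values drift toward the null law while the procedure runs. After a drift of $M$ steps, the decisions can no longer be correlated with the labels. A procedure with an advantage on the original stream must therefore behave very differently by the time the drift is complete. We show that it cannot. Group privacy gives this only for drifts of $O(\varepsilon^{-1}\log(1/\delta))$ steps. To go further we let the drift accelerate, so that each step occurs on a shorter time scale than the one before.

A *monitor* is a randomized algorithm that reads integers $d_1,d_2,\ldots\ge0$ and outputs $Y_i$ from a finite set before reading $d_{i+1}$. It is *$\delta$-private* if its output laws are $(1,\delta)$-close on any two inputs of equal length with $\max_i|d_i-d_i'|\le1$.

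**The drift experiment.** Fix integers $h\ge1$ and $s\ge0$, and put $\rho=10^{-5}$. Let $\ell_j=8^{h-j}$ for $1\le j\le h$, and let $\ell_{h+1}=0$. For each $j\le h$, draw independently

* a jump $\xi_j\sim\mathrm{Bernoulli}(\rho)$;
* a duration $G_j$, which is $0$ with probability $\ell_{j+1}/\ell_j$ and is otherwise geometric on $\{1,2,\dots\}$ with mean $\ell_j$.

Set $S_j=s+G_1+\dots+G_j$ and $T=S_h$. *Stage $j$* consists of the times in $(S_{j-1},S_j]$. The monitor receives input $0$ up to time $S_0=s$, and input $\xi_1+\dots+\xi_j$ during stage $j$. Since $G_h=1$, the input at time $T$ is $\mathrm{Bin}(h,\rho)$. Write $\mathbb P$ for this experiment, and $\mathbb P_0$ for the experiment with the same durations and all inputs zero.

**Lemma 1.** *For every $\delta$-private monitor and every event $\mathcal E$ determined by $(T,Y_1,\dots,Y_T)$,*
$$\mathbb P_0(\mathcal E)\le3\,\big(\mathbb P(\mathcal E)+120\,\delta\big)^{1/3}.$$

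The two inputs end about $\rho h$ apart, yet the inequality does not involve $h$. Its proof, in Appendix C, has two parts. First, delaying every jump by one stage gives a neighboring input, so the monitor can reveal only a bounded total amount about the jumps during the stages in which they occur. Second, memorylessness forces the information about a jump that is revealed in later stages to decay geometrically. A multiscale second-moment potential turns these two facts into the inequality.

The matching algorithm, SUMAC (Stop Unless the Margin is Above a Cutoff), makes the non-private decisions until some score comes near the threshold. It checks for this only when it is about to reject, so its cost depends on $m$ and not on $k$.

> **Algorithm 1:** SUMAC$(\tau,\varepsilon,\delta)$
>
> Set $A_0=1+\frac4\varepsilon\log\frac3\delta$ and draw $Z_0\sim\mathrm{Lap}(2/\varepsilon)$. For each batch:
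>
> 1. Call hypothesis $t$ a *candidate* if $x(p_t)\ge\tau$. If the batch has no candidate, reject nothing and go to the next batch.
> 2. Let the *margin* be the minimum of $|x(p_t)-\tau|$ over all hypotheses read so far. Draw a fresh $Z\sim\mathrm{Lap}(4/\varepsilon)$.
> 3. If $\text{margin}+Z>A_0+Z_0$, reject the candidates in the batch. Otherwise reject nothing in this batch or any later one.

For $\beta,\delta\in(0,1)$ define
$$\Gamma=1+\frac4\varepsilon\log\frac{6m}{\beta\delta}.$$

**Theorem 2.** *(a) SUMAC is $(\varepsilon,\delta)$-private.*

*(b) If $\Pr(x(p_t)\ge\tau)\le\alpha/k$ for every null hypothesis, then its FDR is at most $\alpha$ at all times, under arbitrary dependence.*

*(c) In the two-groups model, suppose that with probability at least $1-\beta$ all null scores are at most $\tau-\Gamma$ and all non-null scores are at least $\tau+\Gamma$. Then SUMAC rejects exactly the non-nulls with probability at least $1-2\beta$.*

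SUMAC serves to show that Theorem 1 is tight. It promises no power when scores lie near the threshold.

## 4 Examples

Fix $0<\beta\le\alpha\le1/10$. Lower bounds below apply to procedures whose advantage is bounded away from zero. By (2), these include all procedures with FDR at most $\alpha$ and power at least $1/2$. Except in Section 4.2, we take $\delta\to0$ in the range of Theorem 1(c).

### 4.1 Testing with Bernoulli Observations

In the first experiment of [ZKC20], each of $n$ records has $k$ independent binary features. A feature has mean $1/2$ under the null and $3/4$ under the alternative. Fix $\pi_1$.

Take $\tau=5n/8$ and $n\ge\max\{128\log(2k/\beta),16\Gamma\}$. By Hoeffding's inequality, all column sums are within $n/16$ of their means with probability at least $1-\beta$. A null sum reaches $\tau$ with probability at most $e^{-n/32}\le\alpha/k$. So Theorem 2 applies. In the other direction, Theorem 1 applies with $M=n$. The sample size required by procedures based on the binomial $p$-values is therefore
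$$\Theta\Big(\frac{\log(k/\delta)}{\varepsilon}\Big)\ \text{ online},\qquad O\Big(\log k+\frac{\log(1/\delta)}{\varepsilon}\Big)\ \text{ offline}.$$
For instance, let $\varepsilon=1/\log k$ and $\delta=\exp(-(\log\log k)^2)$, which is negligible in $n$. Online testing then needs $\Theta(\log^2k)$ records, while offline testing needs only $O(\log k\,(\log\log k)^2)$.

### 4.2 Testing with Signals of Fixed Strength

Fix $\eta,\varepsilon,\delta$ and $\pi_1$, and let $\Gamma$ take its offline value, with $m=1$. Put $a=\frac12\alpha\pi_1e^{-\eta\Gamma}$ and fix any $0<\mu\le ae^{-\eta\Gamma}$. Let the null $p$-values lie in $[1/2,1]$ and the non-null ones in $[0,\mu]$. Now let $k\to\infty$. Without privacy, thresholding at $a$ is an online procedure that makes no errors.

Offline, run SUMAC with $\tau=x(a)$, and withhold its rejections if there are fewer than $ka/\alpha$. This procedure is private. It controls the FDR for any valid $p$-values, since the expected number of nulls with $p_t\le a$ is at most $ka$. Because $ka/\alpha\le c/2$, it rejects exactly the non-nulls with probability at least $1-2\beta-o(1)$.

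Online, the distance $M$ is fixed while $m\to\infty$. By Theorem 1(a) and (2), every private procedure with FDR at most $\alpha$ has
$$\mathrm{Power}\le\frac\alpha{1-\pi_1}+O\big((\delta/\varepsilon)^{1/3}\big)+o(1).$$
Here either privacy or online decisions alone cost almost nothing, but for $\delta\ll\varepsilon$ the two together make the data almost useless.

The online bound holds for all laws $Q_0,Q_1$, including uniform nulls. For $\mu\le e^{-\eta}$ it applies once $c$ exceeds $(1/\mu)^{C\varepsilon/\eta}$, where $C$ is an absolute constant. A limit on the length of the stream is thus unavoidable.

### 4.3 The smallest possible shift

Let $Q_0$ and $Q_1$ be point masses at $a$ and $ae^{-A}\ge\mu$, where $A\ge\eta$. They are within distance $\lceil A/\eta\rceil$. By Theorem 1(c), a private procedure that rejects the smaller value noticeably more often than the larger one needs
$$A=\Omega\Big(\frac\eta\varepsilon\log\frac m\delta\Big).$$
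By Theorem 2(c), $A=2\eta\Gamma$ suffices. This proves the table in Section 1. On separated streams, PAPRIKA's $c\log(k/\delta)$ can be replaced by $\log(c/\delta)$, and by nothing of smaller order.

## A Proof of Theorem 1

Consider a block of $w$ hypotheses with $\nu=\pi_1w\ge1$, and let
$$X=\frac1w\sum_{t\in\text{block}}R_t\Big(\frac{H_t}{\pi_1}-\frac{1-H_t}{1-\pi_1}\Big).$$
Call the block *informative* if $X\ge\nu^{-1/4}$. We have $X\le\nu^{-1}\sum_tH_t$, and the right side has mean $1$ and standard deviation at most $\nu^{-1/2}$. Therefore
$$\mathbb EX\le2\nu^{-1/4}+\Pr(\text{informative}).\tag{3}$$
Suppose now that the decisions in the block are independent of its labels. Given the decisions, $X$ is a sum of independent centered terms, each at most $1/\nu$ in absolute value, with total variance at most $2/\nu$. In this case Bernstein's inequality gives
$$\Pr(\text{informative})\le e^{-\sqrt\nu/5}.\tag{4}$$

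For each $t$, draw a label $H_t$ and, independently, a chain $P_t^{(0)},\dots,P_t^{(M)}$ as in Definition 2. Put $P_t^{(i)}=P_t^{(M)}$ for $i>M$, and define
$$p_t[i]=\begin{cases}P_t^{(i)}&\text{if }H_t=1,\\ P_t^{(M)}&\text{if }H_t=0.\end{cases}$$
The pairs $(H_t,p_t[0])$ follow the two-groups model. The values $p_t[i]$ and $p_t[i+1]$ are adjacent. For $i\ge M$, the value $p_t[i]$ is independent of $H_t$.

**Part (a).** Take $\kappa=\rho/240$. Since $\mathrm{Adv}\le1$, we may assume that $m$ exceeds a large absolute constant.

As $b\le k/m$, there is a multiple $w$ of $b$ with $k/\sqrt m\le w\le2k/\sqrt m$. Extend the stream indefinitely by hypotheses that have independent labels, are not shown to the procedure, and are never rejected. Cut the stream into blocks of length $w$, and let $K=\lceil k/w\rceil$. Then
$$K\ge\sqrt m/2,\qquad Kw\le3k,\qquad\nu\ge\sqrt m.$$

Let $g=\lfloor1/\varepsilon\rfloor$ and define a monitor as follows. On input $d_i$, it feeds the procedure the values $p_t[gd_i]$ for $t$ in block $i$. It outputs the labels and decisions of that block. This is possible online because blocks are unions of batches.

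Fix the labels and chains. Two inputs that differ by at most one in each coordinate then produce streams joined by $g$ adjacent steps. By group privacy and averaging, the monitor is $(2\delta/\varepsilon)$-private.

Let $h=\lceil\frac12\log_8K\rceil$. For large $m$ we have $h\ge\frac1{10}\log m$, and
$$M/g\le2\varepsilon M\le2\kappa\log m\le\rho h/2.$$
Run the drift experiment, and let $\mathcal E$ be the event that block $T$ is informative. Condition on any jumps and durations with $\sum_j\xi_j\ge\rho h/2$. All $p$-values through block $T$ are then independent of the labels in that block, so (4) applies. A Chernoff bound for $\sum_j\xi_j$ now gives
$$\mathbb P(\mathcal E)\le e^{-\rho h/8}+e^{-\sqrt\nu/5}=O(m^{-3\kappa}).$$
By Lemma 1, for every starting time $s$,
$$\mathbb P_0(\mathcal E)=O\big(m^{-\kappa}+(\delta/\varepsilon)^{1/3}\big).\tag{5}$$

Let $\phi_i$ be the probability that block $i$ is informative in the two-groups model. Then $\mathbb P_0(\mathcal E)=\mathbb E\,\phi_{s+G}$, where $G=\sum_jG_j$ has mean $\sum_j(\ell_j-\ell_{j+1})=8^{h-1}\le\sqrt K$. Shifting a sum of $K$ numbers in $[0,1]$ by $G-1$ places changes it by at most $G$, so
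$$\frac1K\sum_{i=1}^K\phi_i\le\frac1K\sum_{s=0}^{K-1}\mathbb E\,\phi_{s+G}+K^{-1/2}.\tag{6}$$
Finally, $\mathrm{Adv}$ is $w/k$ times the sum of $\mathbb EX$ over the first $K$ blocks. By (3),
$$\mathrm{Adv}\le3\Big(2\nu^{-1/4}+\frac1K\sum_{i=1}^K\phi_i\Big).$$
Together with (5) and (6), this proves (a).

**Part (b).** Treat the whole stream as one block, so that $\nu=c$ and $\mathbb EX=\mathrm{Adv}$. Inequality (4) holds on the stream $(p_t[M])_t$. Apply group privacy conditionally on the labels and chains. It shows that on the stream $(p_t[0])_t$ the block is informative with probability at most $e^{\varepsilon M}(e^{-\sqrt c/5}+\delta/\varepsilon)$. Now apply (3).

**Part (c).** The assumptions give $\delta/\varepsilon\le\delta^{1/2}$ and $e^{-\sqrt c/5}\le\delta^{1/5}$. If $m\ge1/\delta$, then $M\le\frac\kappa\varepsilon\log m$, and (a) gives $\mathrm{Adv}\le O(\delta^{1/6}+\delta^\kappa)$. Otherwise $e^{\varepsilon M}\le\delta^{-\kappa}$, and (b) gives $\mathrm{Adv}\le2c^{-1/4}+2\delta^{1/5-\kappa}$. ∎

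## B Proof of Theorem 2

**Part (a).** Fix two adjacent streams. Let $i^*$ be the first batch in which their candidate sets differ, with $i^*=\infty$ if there is none. On each stream, consider the *truncated* run that rejects nothing from batch $i^*$ onward.

Before $i^*$, the two streams have the same candidates and call for tests in the same batches. Their margins differ by at most one. The truncated outputs are thus the same function of the stopping index of AboveThreshold, and so they are $(\varepsilon,0)$-close.

In batch $i^*$, some hypothesis has scores on opposite sides of $\tau$ in the two streams. From then on both margins are at most one. On either stream, the actual run differs from the truncated run only if it passes its first test at or after batch $i^*$. By (1), this has probability at most
$$\Pr(Z-Z_0\ge A_0-1)\le2\delta/9.$$
The actual outputs are therefore close with parameters $\varepsilon$ and $(1+e^\varepsilon)\cdot2\delta/9\le\delta$.

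**Part (b).** Only candidates are rejected. The probability that any null is a candidate is at most $\alpha$.

**Part (c).** On the stated event, the candidates are exactly the non-nulls and every margin is at least $\Gamma$. By (1), each test fails with probability at most $\beta/(2m)$. The expected number of batches containing a non-null is at most $\min\{c,\lceil k/b\rceil\}\le2m$. A union bound completes the proof. ∎

## C Proof of Lemma 1

A monitor is described by the conditional laws of $Y_i$ given $d_{1:i}$ and $Y_{1:i-1}$. Fix these laws, choosing them arbitrarily where the conditioning event has probability zero. Any *history*
$$\mathcal H_j=(\xi_{1:j},\,G_{1:j},\,Y_{1:S_j})$$
can then be continued with any further inputs. In particular, the quantities below are defined for all histories, including those that are impossible under $\mathbb P$.

Given $\mathcal H_{j-1}$ and $G_j$, let $L_0$ and $L_1$ be the likelihoods of the outputs of stage $j$ when $\xi_j=0$ and $\xi_j=1$. Define
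$$a_j=\frac{\rho L_1}{\rho L_1+(1-\rho)L_0}-\rho,\qquad\iota_j=\mathbb E[a_j^2\mid\mathcal H_{j-1}],\qquad W_j=\sum_{i\le j}\iota_i,$$
with $a_j=0$ if the denominator vanishes. Thus $\rho+a_j$ is the posterior probability of a jump at the end of stage $j$. Note that $|a_j|\le1$, that $\iota_j\le\operatorname{Var}(\xi_j)\le\rho$, and that $W_j$ is a function of $\mathcal H_{j-1}$.

We prove two lemmas and then combine them. Only the first uses privacy.

**Lemma 2.** *For every integer $q\ge0$, we have $\mathbb P(W_h>q/10)\le e^{-3q}+120\delta$.*

*Proof.* Let $\mathbb P'$ be the *delayed* experiment. It draws the same variables but uses input $\xi_1+\dots+\xi_{j-1}$ in stage $j$. For fixed jumps and durations, the two inputs differ by at most one at every time. Hence the laws of $\mathcal H_h$ under $\mathbb P$ and $\mathbb P'$ are $(1,\delta)$-close. We evaluate the same functions $a_j,\iota_j,W_j$ of the history in both experiments.

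Write $f_q=\mathbb P(W_h>q/10)$, and fix $q$. Define indicators $\chi_j$ recursively, with $\chi_j=1$ exactly when
$$\frac q{10}<W_j\le\frac{q+1}{10}\quad\text{and}\quad\sum_{i<j}\chi_ia_i^2\le1.$$
Each $\chi_j$ is a function of $\mathcal H_{j-1}$. Put
$$N=\sum_j\chi_ja_j^2,\qquad\bar N=\mathbb EN=\mathbb E\sum_j\chi_j\iota_j,\qquad U=\sum_j\chi_ja_j(\xi_j-\rho).$$
By construction $N\le2$. If $W_h>(q+1)/10$, then either $N>1$ or $\sum_j\chi_j\iota_j\ge\frac1{10}-\rho\ge\frac1{11}$. Markov's inequality gives
$$f_{q+1}\le12\bar N.\tag{7}$$

Under $\mathbb P$, given $(\mathcal H_{j-1},G_j,Y_{1:S_j})$, the bit $\xi_j$ has mean $\rho+a_j$ and variance at most $1/4$. So $U-N=\sum_j\chi_ja_j(\xi_j-\rho-a_j)$ is a sum of martingale differences, and
$$\mathbb EU=\bar N,\qquad(\mathbb EU^2)^{1/2}\le\sqrt{\bar N/4}+\sqrt{2\bar N}\le2\sqrt{\bar N}.$$

Under $\mathbb P'$, the bit $\xi_j$ is independent of $(\mathcal H_{j-1},G_j,Y_{1:S_j})$, because the monitor is online and has not yet received it. So $U$ itself is a sum of martingale differences, and
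$$\mathbb E'U^2\le\rho\,\mathbb E'N\le\rho(e\bar N+2\delta).$$
Moreover $U=0$ unless $W_h>q/10$, an event of $\mathbb P'$-probability at most $ef_q+\delta$.

By closeness, $\mathbb P$ is the sum of $\min\{\mathbb P,e\mathbb P'\}$ and a measure of mass at most $\delta$ that is dominated by $\mathbb P$. Applying Cauchy–Schwarz to each part,
$$\bar N=\mathbb EU\le e\sqrt{(ef_q+\delta)\,\rho\,(e\bar N+2\delta)}+2\sqrt{\delta\bar N}.$$
If $\bar N>\delta$, this gives $\sqrt{\bar N}\le6\sqrt{\rho(ef_q+\delta)}+2\sqrt\delta$. In all cases, therefore, $\bar N\le200\rho f_q+9\delta$. By (7),
$$f_{q+1}\le0.024f_q+108\delta.$$
The claim follows by induction from $f_0\le1$. ∎

We next define the potential. Let $\mathbb E_j^\circ$ denote expectation when $\mathcal H_j$ is continued with the usual durations but with no further jumps. Put $V_j=\mathbb E_j^\circ\mathbf 1_{\mathcal E}$ for $j\le h$, and $V_j=\mathbf 1_{\mathcal E}$ for $j>h$. In that continuation, $V_j,V_{j+1},\dots$ is a martingale. Define
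$$\Psi_j=\frac34\sum_{r\ge0}4^{-r}\,\mathbb E_j^\circ V_{j+r}^2.$$
Then $V_j^2\le\Psi_j\le1$ and $\Psi_h=\mathbf 1_{\mathcal E}$.

**Lemma 3.** *For $1\le j\le h$, we have $\mathbb E[\Psi_j\mid\mathcal H_{j-1}]\ge(1-8\iota_j)\Psi_{j-1}$.*

*Proof.* Fix $\mathcal H_{j-1}$ and write $v=V_{j-1}$. Let $\mathbb E^*$ refer to the continuation in which $\xi_j\sim\mathrm{Bernoulli}(\rho)$ and there are no later jumps. It agrees with the drift experiment through stage $j$. Define
$$\Delta=\mathbb E^*\mathbf 1_{\mathcal E}-v,\qquad\sigma_r^2=\mathbb E^*(V_{j+r}-v)^2,\qquad\Sigma=\frac34\sum_{r\ge0}4^{-r}\sigma_r^2.$$
Since $\mathbb E^*V_{j+r}=v+\Delta$ for every $r\ge0$,
$$\mathbb E[\Psi_j\mid\mathcal H_{j-1}]=v^2+2v\Delta+\Sigma.\tag{8}$$
The continuation defining $\mathbb E^\circ_{j-1}$ is the present one conditioned on $\xi_j=0$, and under it each $V_{j+r}$ has mean $v$. Hence
$$\Psi_{j-1}=v^2+\frac34\sum_{r\ge0}4^{-r-1}\,\mathbb E^*\big[(V_{j+r}-v)^2\mid\xi_j=0\big]\le v^2+\frac{\Sigma}{4(1-\rho)}\le v^2+\frac\Sigma2.\tag{9}$$

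It remains to bound $\Delta$. We begin with the durations, using a discrete form of a classical decomposition of the exponential law [GL80]. With $\omega=(1-z)/z$, a geometric variable of mean $\ell$ has generating function $1/(1+\ell\omega)$. So $G_i$ has generating function $(1+\ell_{i+1}\omega)/(1+\ell_i\omega)$, and products of these telescope. It follows that $G_j+\dots+G_i$ is zero with probability $\ell_{i+1}/\ell_j$ and is otherwise geometric with mean $\ell_j$. Subtracting tail probabilities, for $u\ge1$ and $j\le i\le h$ we obtain
$$\Pr(S_{j-1}+u\text{ lies in stage }i)=\frac{\ell_i-\ell_{i+1}}{\ell_j}\Big(1-\frac1{\ell_j}\Big)^{u-1}.\tag{10}$$
The dependence on $u$ is the same for every stage $i$.

Under $\mathbb E^*$ the input is constant after time $S_{j-1}$. We may therefore generate $\xi_j$ and an infinite sequence of further outputs independently of $G_j,\dots,G_h$. Let $\rho_u$ be the posterior probability of $\xi_j=1$ after $u$ of these outputs. This is a martingale with $\rho_0=\rho$. For $0\le r\le h-j$, let $a_{j,r}$ be its increment over stage $j+r$, so that $a_{j,0}=a_j$. Independence of the durations and orthogonality of martingale increments give $\mathbb E^*a_{j,r}=0$ and
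$$\mathbb E^*a_{j,r}^2=\sum_{u\ge1}\mathbb E^*(\rho_u-\rho_{u-1})^2\,\Pr(S_{j-1}+u\text{ lies in stage }j+r).$$
Comparing with the case $r=0$ by means of (10),
$$\mathbb E^*a_{j,r}^2=\frac{\ell_{j+r}-\ell_{j+r+1}}{\ell_j-\ell_{j+1}}\,\iota_j\le\frac87\,8^{-r}\iota_j.\tag{11}$$

Since $v$ is the probability of $\mathcal E$ given $\xi_j=0$, we have $\mathbb E^*[(\xi_j-\rho)\mathbf 1_{\mathcal E}]=(1-\rho)\Delta$. The event $\mathcal E$ is determined by the durations and the outputs through time $T$. Given these, $\xi_j-\rho$ has mean $\sum_ra_{j,r}$. Each $a_{j,r}$ is a centered function of $\mathcal H_{j+r}$. Therefore
$$(1-\rho)\Delta=\sum_r\mathbb E^*[a_{j,r}\mathbf 1_{\mathcal E}]=\sum_r\mathbb E^*[a_{j,r}(V_{j+r}-v)].$$
By (11) and two applications of Cauchy–Schwarz,
$$(1-\rho)|\Delta|\le\sqrt{\tfrac87\iota_j}\,\sum_r8^{-r/2}\sigma_r\le\sqrt{\tfrac87\iota_j}\,\sqrt{\tfrac83\Sigma}.$$
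Thus $|\Delta|\le2\sqrt{\iota_j\Sigma}$. Combining this with (8) and (9),
$$\mathbb E[\Psi_j\mid\mathcal H_{j-1}]-\Psi_{j-1}\ge\frac\Sigma2-4v\sqrt{\iota_j\Sigma}\ge-8\iota_jv^2\ge-8\iota_j\Psi_{j-1}.\qquad∎$$

*Proof of Lemma 1.* Since $\iota_j\le\rho$, we have $1-8\iota_j\ge e^{-10\iota_j}$. By Lemma 3, $e^{10W_j}\Psi_j$ is a submartingale under $\mathbb P$.

Fix an integer $q\ge0$, and let $J$ be the largest $j\in\{0,\dots,h\}$ with $W_j\le q/10$. This is a stopping time, because $W$ is non-decreasing and $W_{j+1}$ is a function of $\mathcal H_j$. If $J=h$ then $\Psi_J=\mathbf 1_{\mathcal E}$, and otherwise $W_h>q/10$. Optional stopping and Lemma 2 give
$$\mathbb P_0(\mathcal E)^2=(\mathbb EV_0)^2\le\mathbb E\Psi_0\le e^q\,\mathbb E\Psi_J\le e^q\big(\mathbb P(\mathcal E)+120\delta+e^{-3q}\big).$$
Let $y=\mathbb P(\mathcal E)+120\delta$. If $y\ge1$ there is nothing to prove, and if $y=0$ we let $q\to\infty$. Otherwise take $q=\lfloor\frac13\log(1/y)\rfloor$, which yields
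$$\mathbb P_0(\mathcal E)^2\le(1+e^2)\,y^{2/3}\le9\,y^{2/3}.\qquad∎$$
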